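# Limits of Abstraction-Free Temporal Logic Planning: How Many Visits Can TL-RRT\* Sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TL-RRT\* algorithm of Luo, Kantaros and Zavlanos solves Linear Temporal Logic (LTL) tasks by growing a tree in the product of a $D$-dimensional configuration space and a Büchi automaton. In this paper, we determine how far this tree can advance through a sequencing task. The task is to make $m$ alternating visits to two strips of an obstacle-free cube, and it is given by its natural automaton. With uniform sampling and any nonincreasing connection radii $r_i$, we show that $n$ iterations complete on the order of $\sum_{i\le n}r_i^{D+1}$ visits. Hence TL-RRT\* is not probabilistically complete with the radius $\gamma(\log n/n)^{1/D}$ used in its experiments, nor with the nearest-neighbor rule analyzed in its completeness proof. For the former radius, we find the exact logarithmic asymptotics of the probability of ever finding a plan. For one planar robot, this probability is $\exp(-(1+o(1))m^2/(16\gamma^2))$. With the radius $\gamma(\log n/n)^{1/(D+1)}$ and fixed $\gamma$, the first plan takes $\exp(\Theta(\sqrt m))$ iterations. We extend the incompleteness to a class of single-robot tasks with only two visits, among obstacles. Finally, we give a single-robot task on which the biased planner with radius zero needs $2^{\Omega(m)}$ iterations.

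## I. Introduction

Sampling-based planners can handle temporal logic tasks without a discrete abstraction of the workspace. Early methods of this kind grow a graph of robot positions and search its product with the specification [2], [3]. The TL-RRT\* algorithm of Luo, Kantaros and Zavlanos [1] replaces the graph by a tree of product states. Every new position is offered to its nearest neighbor and to the positions within a connection radius $r_n$, as in RRT\* [4].

Three radii appear in [1]. The completeness proof uses only the nearest neighbor, that is, $r_n=0$, and passes to larger radii by inclusion [1, Sec. VI-A and App. A]. The optimality proof uses the radius $\gamma(\log n/n)^{1/(D+1)}$ of Solovey et al. [5], whose constant depends on the unknown optimal cost. The comparative experiments therefore use the RRT\* radius $\gamma(\log n/n)^{1/D}$. According to this analysis, the radius affects the cost of the plan but not whether a plan is eventually found. Later work relies on that completeness guarantee; see, e.g., [6].

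For point-to-point navigation the radius is indeed irrelevant to completeness, because the failure probability of geometric RRT decays exponentially [7]. The incompleteness example of Kunz and Stilman [8] concerns kinodynamic RRT with a fixed time step and best-input extension. Solovey et al. [5] observed that the order in which samples arrive matters for RRT\*, and proved that the exponent $1/(D+1)$ suffices for optimality. They did not prove it necessary. We are not aware of published lower bounds for TL-RRT\*.

The obstruction that we study comes from the product construction. The nearest neighbor in [1] is chosen by position alone, and the automaton states at a position are fixed when the position is created. After a subtask has been completed, the new automaton state must spread through space that older nodes already occupy. Distant samples do not attract it, since they are claimed by those older nodes. It advances by about $r_n$ with probability about $r_n^D$ per iteration, so its total advance can be finite.

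The closest mathematical precedent is Poissonian coloring [9]–[11], in which every new point copies the color of its nearest predecessor. There, a ball can be shielded from one color forever with positive probability; see [9] and [11, Lemma 2.1]. We borrow from these works the ideas of shielding and of counting time-ordered chains. A related effect, that late branches of RRT stay short, underlies the suboptimality of RRT in [4]. Here we need to bound chains of arbitrary length that may cross the same space many times, with both kinds of connections and with a sharp constant in the exponent.

The contributions of this paper are the following. First, for unbiased sampling and a family of sequencing tasks, we determine the progress of TL-RRT\* up to constant factors for every nonincreasing radius. Second, for the RRT\* radius and related radii, we compute the leading term of the logarithm of the success probability. For radius zero we compute its order, and the result shows that the completeness proof in [1] cannot be correct. The completeness statement at the radius of [5] is not contradicted. Third, we prove incompleteness for a class of single-robot tasks with two visits. Finally, we show that one infeasible alternative in the formula forces the biased planner with radius zero to take exponential time.

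Sections II and III describe the algorithm and the problem. Sections IV and V state the results for unbiased and biased sampling, and Section VI concludes. Complete proofs are given in the appendices.

## II. Preliminaries

Consider $N$ robots in a compact workspace $\mathcal W\subset\mathbb R^d$, $d\ge2$, with free part $\mathcal W_{\rm free}$ and finitely many closed labeled regions $\ell_j$. Let $D=dN$. The proposition $\pi_i^{\ell_j}$ holds when robot $i$ is in $\ell_j$, and $L(\mathbf x)$ is the set of propositions that hold at the joint position $\mathbf x$. We write $\mathbf x\to\mathbf x'$ if the straight segment of every robot is free and crosses each boundary $\partial\ell_j$ at most once.

The task is given by a Nondeterministic Büchi Automaton (NBA) with initial state $q_0$. The product automaton has a transition $(\mathbf x,q)\to(\mathbf x',q')$ if $\mathbf x\to\mathbf x'$ and the NBA can move from $q$ to $q'$ on the letter $L(\mathbf x)$.

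Unbiased TL-RRT\* grows a prefix tree from $(\mathbf x_0,q_0)$ [1, Sec. IV-A]. When the tree has $n$ distinct positions, an iteration proceeds as follows.

1. Draw a uniform sample from $\mathcal W_{\rm free}^N$ and find the nearest position of the tree.
2. If the two are within the step size $\eta>0$, let $\mathbf x^{\rm new}$ be the sample. Otherwise, let $\mathbf x^{\rm new}$ lie at distance $\eta$ from the nearest position, in the direction of the sample. We then call the iteration *steered*.
3. *Link* to $\mathbf x^{\rm new}$ the nearest position and all positions within distance $r_n$ of $\mathbf x^{\rm new}$.
4. For every NBA state $q$, add $(\mathbf x^{\rm new},q)$ if some node at a linked position has a transition to it.

Choosing the cheapest parent and rewiring do not change the set of nodes, so they play no role below. No plan is returned unless the prefix tree contains an accepting node.

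Throughout, $0\le r_n\le\eta$, and $r_n$ is deterministic and nonincreasing for $n\ge3$. This includes $r_n=0$ and the two radii

$$r_n=\min\{\gamma(\log n/n)^{1/D},\eta\},\tag{1}$$

$$r_n=\min\{\gamma(\log n/n)^{1/(D+1)},\eta\}.\tag{2}$$

We denote Lebesgue measure by $\mu$ and set

$$R_n=\sum_{i\le n}r_i,\qquad S_n=\sum_{i\le n}r_i^{D+1}.$$

The positive constants $c$ and $C$ may change from line to line.

**Definition 2.1 (Chain).** A *chain* is a sequence of positions of the tree, in order of creation, each of which is linked to the next. Its *length* is the Euclidean length of the polygonal line through them.

Every node is the end of a product path from the root whose positions form a chain. To see this, follow the parents that the nodes had when they were created. Conversely, by step 4, every product path from the root along a chain consists of nodes of the tree.

## III. Problem Formulation

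**Definition 3.1 (Shuttle task).** Let $\mathcal W=[0,1]^d$ have no obstacles, and let

$$\ell_1=\{w\in\mathcal W:w_1\le 1/4\},\qquad \ell_2=\{w\in\mathcal W:w_1\ge 3/4\}.$$

The start $\mathbf x_0$ is an interior point of $[0,1]^D$ whose first coordinate, which belongs to robot 1, is $1/2$. The task is

$$\phi_m=\Diamond\big(\pi_1^{\ell_1}\wedge\Diamond(\pi_1^{\ell_2}\wedge\Diamond(\pi_1^{\ell_1}\wedge\cdots))\big),$$

with $m$ alternating visits. Its NBA has states $q_0,\dots,q_m$, each with a self-loop labeled true. The transition from $q_{j-1}$ to $q_j$ is enabled by the $j$-th proposition of $\phi_m$, and $q_m$ is accepting.

We have omitted transitions that would require robot 1 to be in both regions at once. The regions have positive measure and every product state is reachable, so both assumptions of [1, Sec. VI] hold.

Every segment between interior points is a transition, and every position carries $q_0$. Hence, almost surely, iteration $n$ turns its sample $U_n$ into a position $X_n$ and uses the radius $r_n$. Set $X_0=\mathbf x_0$. The positions and links do not depend on $m$.

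Let $M_n$ be the largest $m\ge0$ for which the tree contains a node with state $q_m$ after $n$ iterations. Since $q_m$ has a self-loop, the suffix is trivial, and the first plan for $\phi_m$ appears at iteration

$$T_m=\inf\{n:M_n\ge m\}.$$

**Problem 1.** Given the radii $r_n$, determine the growth of $M_n$ and the probability that $T_m<\infty$.

## IV. Limits of Unbiased Sampling

### A. Rate of Progress

**Theorem 4.1 (Progress of TL-RRT\*).** For the shuttle task, there are constants $c,C>0$ that depend only on $D$ and $\eta$ such that, for all $n\ge1$ and $t\ge1$,

$$\mathbb P\big(M_n>C(S_n+t)\big)\le Ce^{-t},\qquad \mathbb P\big(M_n<cS_n-2\big)\le e^{-cS_n}.$$

The proof is in Appendix A. The first bound counts chains at every length scale. The second follows one chain that accepts every sample landing just ahead of it.

**Corollary 4.2 (Time to the first plan).**

(a) If $S_\infty=\infty$, then every $\phi_m$ is solved with probability 1. If $S_\infty<\infty$, then $\mathbb P(T_m<\infty)\to0$ as $m\to\infty$, so TL-RRT\* is not probabilistically complete.

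(b) With the radius (2) and fixed $\gamma$, we have $e^{c\sqrt m}\le T_m\le e^{C\sqrt m}$ with probability tending to 1. Here $c$ and $C$ depend on $D$, $\eta$ and $\gamma$.

*Proof:* For (a), let $n\to\infty$ in Theorem 4.1 and use that $M_n$ is nondecreasing. For (b), note that $S_n\sim\gamma^{D+1}(\log n)^2/2$. Apply the first bound at $n=\lfloor e^{c\sqrt m}\rfloor$, with $c$ small and $t$ a small multiple of $m$. Apply the second at $n=\lfloor e^{C\sqrt m}\rfloor$, with $C$ large. ∎

**Remark 4.3.** A connection ball contains about $nr_n^D$ positions. If $nr_n^D=O(n^{1/(D+1)-\epsilon})$ for some $\epsilon>0$, then $S_\infty<\infty$. Thus completeness is incompatible with the logarithmic neighborhoods of RRT\*.

**Remark 4.4.** The constant prescribed in [1] makes $\gamma^{D+1}$ at least proportional to the optimal cost, and hence to $m$. For every fixed $C$ and large $m$, the radius (2) then equals $\eta$ for $2\le n\le Cm$. By Theorem 4.1, with high probability a plan is found in $O(m)$ iterations, before the radius starts to shrink. Corollary 4.2(b) gives the price of choosing $\gamma$ independently of the task.

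### B. Probability of Ever Finding a Plan

The next theorem is our main result.

**Theorem 4.5 (Success probability).** Consider the shuttle task with $D$, $\eta$, $\mathbf x_0$ and the radii fixed, and let $m\to\infty$.

(a) Suppose that $r_n\sim\gamma n^{-\alpha}(\log n)^\kappa$ with $\gamma>0$, that $S_\infty<\infty$, and that $nr_n^D\to\infty$. Let $k_m=\min\{k:R_k\ge m/2\}$. Then

$$-\log\mathbb P(T_m<\infty)\sim\alpha D\,k_m\log k_m.$$

In particular, for the radius (1),

$$-\log\mathbb P(T_m<\infty)\sim\left(\frac{(D-1)m}{2D\gamma}\right)^{\frac D{D-1}}\left(\frac{D\log m}{D-1}\right)^{\frac{D-2}{D-1}}.\tag{3}$$

(b) If $r_n=0$ for all $n$, then

$$-\log\mathbb P(T_m<\infty)=\Theta\big(m^{D/(D-1)}\log m\big).$$

The proof is in Appendix B. In part (a), $k_m$ is the number of full-radius steps that cover the length of the task. The probability that each of the first $k_m$ samples lands about one radius ahead of its predecessor is $\exp(-(\alpha D+o(1))k_m\log k_m)$. The theorem says that, on the logarithmic scale, running forever adds nothing to this initial chance.

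For one planar robot, (3) reads

$$\mathbb P(T_m<\infty)=\exp\Big(-(1+o(1))\frac{m^2}{16\gamma^2}\Big).$$

The rule in [1, Sec. VII-A] gives $\gamma=3$ in the unit square, so the exponent is $m^2/144$. Independent restarts restore completeness on this task, but the expected number of runs is at least the reciprocal of this probability. These statements are asymptotic in $m$ and do not conflict with the successful experiments on short tasks in [1].

### C. Tasks with Two Visits

Incompleteness does not require a long formula or an empty workspace. Let $N=1$. Remove the labeled regions from the interior of $\mathcal W_{\rm free}$, suppose that $\mathbf x_0$ lies in the remaining open set, and let $\mathcal G$ be its connected component.

**Assumption 4.6 (Separated visits).** There are a labeled region $\ell$ and $\delta>0$ such that:

(i) the set $\{\mathbf x\in\mathbb R^d:0<\operatorname{dist}(\mathbf x,\ell)\le5\delta\}$ lies in $\mathcal G$;

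(ii) every product path from the root to an accepting state contains, in either order, a position in $\ell$ and a labeled position at distance more than $5\delta$ from $\ell$;

(iii) every NBA state has an outgoing transition on the empty label.

For example, let $\ell$ satisfy (i) and let $\ell'$ be a labeled region disjoint from it. Then (ii) and (iii) hold for the usual automata of $\Diamond\pi_1^{\ell}\wedge\Diamond\pi_1^{\ell'}$ and $\Diamond(\pi_1^{\ell}\wedge\Diamond\pi_1^{\ell'})$.

**Theorem 4.7 (Incompleteness with two visits).** Let $N=1$, let Assumption 4.6 hold, and suppose that $S_\infty<\infty$. Then, with positive probability, the prefix tree of unbiased TL-RRT\* never contains an accepting node.

The proof is in Appendix C. With positive probability the tree fills a ring around $\ell$ before it touches any labeled region. After that, it is unlikely that any chain crosses the ring.

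## V. Limits of Biased Sampling

The biased planner [1, Sec. V] selects a node before it samples a position, so the preceding obstruction does not apply to it. We consider one robot and radius zero, which is one of the two radii in the scalability study [1, Sec. VII-C]. A draw works as follows.

1. The nodes are split into two classes. One consists of the nodes whose state has the smallest hop distance to the accepting state in the NBA, and the other consists of the rest. One class is chosen at random.
2. If this class has $n$ nodes, its $i$-th newest node is selected with probability $w_{n,i}$ proportional to
$$\sum_{l\ge i}\frac1l\cdot\frac1n\Big(1-\frac1n\Big)^{l-1},\qquad 1\le i\le n.\tag{4}$$
3. Two successive NBA transitions toward acceptance determine a target region. The first may be a self-loop, as in the example of [1, Sec. V-A]. The sample is aimed at the target with a fixed probability $y_{\rm rand}<1$, and is uniform otherwise.
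4. The planner steers from the selected node toward the sample and adds all product successors of that node at the new position.

Add the strip $\ell_3=\{w\in\mathcal W:0.55\le w_1\le0.65\}$ to the workspace of Definition 3.1, and consider

$$\psi_m=\phi_m\vee\Diamond\big(\pi_1^{\ell_1}\wedge(\neg\pi_1^{\ell_3}\,\mathcal U\,\pi_1^{\ell_2})\big).$$

The NBA has one additional state $q_*$. It is entered from $q_0$ on $\pi_1^{\ell_1}$, has a self-loop on $\neg\pi_1^{\ell_3}$, and leads to $q_m$ on $\pi_1^{\ell_2}$. This shortcut is infeasible because $\ell_3$ separates $\ell_1$ from $\ell_2$. However, each of its transitions is satisfiable, so the pruning in [1] keeps it.

**Theorem 5.1 (Exponential time with biased sampling).** For $N=1$, radius zero and $m\ge3$, the probability that biased TL-RRT\* solves $\psi_m$ within $n$ iterations is at most $2^{1-m}(2n+1)^C$. The constant $C$ depends only on $y_{\rm rand}$.

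The proof is in Appendix D. The shortcut captures the preferred class, and the useful nodes grow like a random recursive tree. Logarithmic depth is a known feature of such trees; see [13].

## VI. Conclusion

On the shuttle tasks, the progress of unbiased TL-RRT\* is of order $\sum r_n^{D+1}$. When this series converges, the planner is incomplete, and for the RRT\* radius we found the leading term in the exponent of its success probability. For biased sampling with radius zero, one misleading branch of the automaton forces exponential time.

Our proofs use that the automaton states at a position never change after its creation. They do not cover planners that add states at old positions, such as [3], [6], [14], or the biased planner with a positive radius.

## Appendix A: Proof of Theorem 4.1

We first bound time-ordered sequences in a general setting. Let $Y_1,Y_2,\dots$ be a finite or infinite sequence of random points of $\mathbb R^D$, adapted to a filtration $(\mathcal F_n)$. Each index $n$ is declared *ordinary* or *special* in an $\mathcal F_n$-measurable way, and $\chi$ is the number of special indices. Assume that, for some $A\ge1$, the conditional law at every index satisfies

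$$\mathbb P\big(n\text{ is ordinary},\ \|Y_n-y\|\le u\mid\mathcal F_{n-1}\big)\le Au^D\quad\text{for all }y\text{ and }u>0.\tag{5}$$

A *route* is a finite increasing sequence of indices. A step of a route from $i$ to $n$ has length $\|Y_n-Y_i\|$, and it is called ordinary if $n$ is ordinary. Special steps will be unrestricted.

**Lemma A.1.** Suppose that there are $b$ points, and fix $u>0$. Let $\nu$ be the largest number of ordinary steps in a route whose ordinary steps all have length at most $u$. Then, for $z\ge1$,

$$\mathbb E\big[z^\nu2^{-\chi}\big]\le b\exp(zAu^Db).$$

*Proof:* Let $s(n)$ be the largest number of ordinary steps in such a route ending at $n$. Let $\chi_n$ count the special indices up to $n$, and set

$$Z_n=b-n+\sum_{i\le n}z^{s(i)}.$$

Then $Z_0=b$ and $Z_n-Z_{n-1}=z^{s(n)}-1$. If $n$ is special, then $s(n)$ is zero or equals an earlier value of $s$, so $Z_n\le2Z_{n-1}$. If $n$ is ordinary, then

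$$Z_n-Z_{n-1}\le z\sum_{i<n}z^{s(i)}\mathbf 1\{\|Y_n-Y_i\|\le u\}.$$

Together with (5), the two cases give

$$\mathbb E[2^{-\chi_n}Z_n\mid\mathcal F_{n-1}]\le(1+zAu^D)\,2^{-\chi_{n-1}}Z_{n-1}.$$

Iterating and using $z^\nu\le Z_b$ completes the proof. ∎

Next we combine the length scales. Write $\log_+x=\max\{0,\log x\}$.

**Lemma A.2.** Let $\rho>0$ and $\rho\ge\rho_1\ge\rho_2\ge\dots\ge0$ be deterministic, with $\Sigma=\sum_n\rho_n^{D+1}<\infty$. Consider the routes in which every ordinary step into an index $n$ has length at most $\rho_n$. Let $\Lambda$ be the supremum, over these routes, of the total length of the ordinary steps. Then, for $t\ge1$,

$$\mathbb P\Big(\Lambda>C_D\big(A\Sigma+\rho t+\rho\log_+(1/\rho)\big),\ \chi\le t\Big)\le e^{-t},$$

where $C_D$ depends only on $D$.

*Proof:* For $j\ge0$, let $u_j=2^{-j}\rho$. The indices with $u_j/2<\rho_n\le u_j$ form an interval of finite size $b_j$, and $\sum_ju_j^{D+1}b_j\le2^{D+1}\Sigma$. Apply Lemma A.1 to each nonempty interval with $u=u_j$ and $z=e$, and call the resulting count $\nu_j$. Since $b_j\le u_j^{-D}\exp(u_j^Db_j)$,

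$$\mathbb E\big[e^{\nu_j}2^{-\chi}\big]\le\exp\big(4Au_j^Db_j+D\log_+(1/u_j)\big).$$

Set $t_j=4Au_j^Db_j+D\log_+(1/u_j)+2t+j+1$. By Markov's inequality,

$$\mathbb P(\nu_j>t_j,\ \chi\le t)\le2^te^{-2t-j-1},$$

and these probabilities sum to at most $e^{-t}$.

A route enters each interval at most once. Hence, if $\nu_j\le t_j$ for all $j$, then $\Lambda\le\sum_ju_j(t_j+1)$. Since $\log_+(1/u_j)\le\log_+(1/\rho)+j$, this sum is at most the stated bound. ∎

We now return to the shuttle task. Let $d_n$ be the distance from $X_n$ to $\{X_0,\dots,X_{n-1}\}$. The position nearest to $U_n$ is also nearest to every point of the segment between them. Hence every link into $X_n$ has length at most $\max\{r_n,d_n\}$, and $d_n=\eta$ at every steered iteration.

The next lemma controls the nearest-neighbor links. Its first part is a standard packing argument; compare [12].

**Lemma A.3.**

(a) For all $u>0$, we have $\#\{n:d_n\ge u\}\le Cu^{-D}$ and $\sum_n(d_n-u)_+\le Cu^{1-D}$, where $C$ depends only on $D$.

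(b) Fix $0<\beta<1/D$. Call $n$ *irregular* if it is steered or if $d_n>2\sqrt D\,n^{-\beta}$. Let $I_a$ be the number of irregular indices greater than $a$. Then, for $a\ge0$ and $z\ge1$,

$$\mathbb E\,z^{I_a}\le z^C\exp\big(Cz\,e^{-ca^{1-\beta D}}\big),$$

where $c$ and $C$ depend only on $D$, $\eta$ and $\beta$.

*Proof:* The points $X_n$ with $d_n\ge u$ are pairwise at least $u$ apart, and there are none if $u>\sqrt D$. Comparing volumes gives the first bound in (a). Integrating it from $u$ to infinity gives the second. In particular, at most $C\eta^{-D}$ iterations are steered.

For (b), let block $j$ be the set of indices in $[2^j,2^{j+1})$. For $j\ge1$, divide $[0,1]^D$ into $g_j=\lceil2^{j\beta}\rceil^D$ equal cubic cells. Their diameter is at most $2\sqrt D\,n^{-\beta}$ for every $n$ in block $j$. Let $V_j$ count the cells that contain no sample $U_i$ from block $j-1$. The variables $V_j$ are independent.

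If $n$ lies in block $j$ and $d_n>2\sqrt D\,n^{-\beta}$, then $X_n$ is the first position in its cell. Different such indices in the block therefore have different cells. Each of these cells is either counted by $V_j$ or contains the sample of a steered iteration from block $j-1$. Consequently,

$$I_a\le C+\sum_{j\ge1:\ 2^{j+1}>a}V_j.$$

Any $l$ given cells are all missed by block $j-1$ with probability at most $\exp(-l2^{j-1}/g_j)$. Expanding the product $z^{V_j}=\prod_{\rm cells}(1+(z-1)\mathbf 1\{\text{missed}\})$ gives

$$\mathbb E\,z^{V_j}\le\exp\big(zg_je^{-2^{j-1}/g_j}\big).$$

Since $g_j\le2^D2^{j\beta D}$, the sum of $g_je^{-2^{j-1}/g_j}$ over $2^{j+1}>a$ is at most $Ce^{-ca^{1-\beta D}}$. Independence completes the proof. ∎

For the lower bound we reduce progress to Bernoulli trials, as in [7].

**Lemma A.4.** Fix $0<\epsilon\le1/4$ and let $h_i=\min\{r_i,\epsilon\}$. There are independent Bernoulli variables $\xi_i$ with $\mathbb P(\xi_i=1)\ge(\epsilon h_i/\sqrt D)^D$ such that, for all $n$,

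$$M_n\ge\frac{1-2\epsilon}{1/2+2\epsilon}\sum_{i\le n}h_i\xi_i-2.$$

*Proof:* Place a token at $X_0$ with goal $\ell_1$. At iteration $i$, consider the box of points obtained from the token as follows. Its first coordinate moves toward the goal by an amount in $[(1-2\epsilon)h_i,(1-\epsilon)h_i]$. Every other coordinate moves in the direction of $1/2$ (upward in case of a tie) by an amount in $[0,\epsilon h_i/\sqrt D]$.

Let $\xi_i=1$ if $U_i$ lies in this box, and in that case move the token to $U_i$. Whenever the token enters its goal, switch the goal to the other strip.

The box lies in the cube and its volume is deterministic. Hence the $\xi_i$ are independent and satisfy the stated bound. The box also lies within distance $h_i\le r_i\le\eta$ of the token. Thus a successful iteration is not steered, and the token traces a chain.

Between two switches, the first coordinate moves monotonically within $[1/4-\epsilon,3/4+\epsilon]$. If there have been $v$ switches by time $n$, then

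$$(1-2\epsilon)\sum_{i\le n}h_i\xi_i\le(v+1)(1/2+2\epsilon).$$

The automaton has read all these visits except possibly the last, so $M_n\ge v-1$. ∎

We can now prove Theorem 4.1. Let $H_n$ be the largest length of a chain from $X_0$ among $X_0,\dots,X_n$, and let $H_\infty=\sup_nH_n$. The strips are $1/2$ apart, so

$$M_n\ge m\quad\Longrightarrow\quad H_n\ge(m-1)/2.\tag{6}$$

Enlarging the radii adds links and leaves the positions unchanged. In upper bounds we may therefore set $r_1=r_2=\eta$. This makes the whole sequence nonincreasing and changes $R_n$ and $S_n$ by bounded amounts.

Take $\beta=2/(2D+1)$, which lies between $1/(D+1)$ and $1/D$. Let $Y_i=X_i$ for $1\le i\le n$, and declare the irregular indices special. Ordinary indices have $X_i=U_i$, so (5) holds with $A=2^D$. Set

$$\rho_i=\max\{r_i,2\sqrt D\,i^{-\beta}\},\qquad\rho=\max\{\eta,2\sqrt D\}.$$

Then $\Sigma\le S_n+C$ and $H_n\le\Lambda+\sqrt D(1+I_0)$. Lemma A.3(b) with $z=e$ gives $\mathbb P(I_0>t)\le Ce^{-t}$. Lemma A.2 and (6) now give the first bound of the theorem.

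For the second bound, use Lemma A.4 with $\epsilon=1/4$. Since $r_i\le\eta$, we have $h_i\ge cr_i$. Thus $\sum_{i\le n}h_i\xi_i$ is a sum of independent variables in $[0,1]$ with mean $\lambda\ge cS_n$. By the Chernoff bound, it is smaller than $\lambda/2$ with probability at most $e^{-\lambda/8}$. ∎

## Appendix B: Proof of Theorem 4.5

The main step shows that a chain is very unlikely to be much longer than $k$ full-radius steps.

**Proposition B.1.** Suppose that $r_n\sim\gamma n^{-\alpha}(\log n)^\kappa$, that $S_\infty<\infty$, and that $\liminf nr_n^D>0$. Fix $0<\delta<1/4$. Then, for all large $k$,

$$\mathbb P\big(H_\infty>(1+3\delta)R_k+Cr_k^{1-D}\big)\le k^{-(\alpha D-3\delta)k},$$

where $C$ depends only on $D$.

*Proof:* The assumptions imply $1/(D+1)\le\alpha\le1/D$. We may again take $r_1=r_2=\eta$, since $r_k^{1-D}\to\infty$ absorbs the change in $R_k$. Set

$$r=r_k,\qquad a=\lceil\delta k\rceil,\qquad b=\lceil k^{1+\delta}\rceil.$$

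Choose $\beta\in(1/(D+1),1/D)$ with $\beta(1+\delta)>1/D$. For large $k$ we have $r<\eta$. Also, $kr\le R_k$ and $kr\to\infty$.

Split the length $\lambda$ of every link into its *excess* $(\lambda-r)_+$ and its *truncated length* $\min\{\lambda,r\}$. A chain has at most one link into each position. By Lemma A.3(a), its total excess is at most

$$\sum_n(r_n-r)_++\sum_n(d_n-r)_+\le R_k-kr+Cr^{1-D}.\tag{7}$$

We bound the truncated lengths in three groups. Every bound holds for all chains simultaneously.

*1) Early links.* At most $a$ links end at an index at most $a$. At most two further links pass from $[0,a]$ to $(a,\infty)$ or from $[0,b]$ to $(b,\infty)$. Together they contribute at most $(\delta k+3)r$.

*2) Links with both ends in $(a,b]$.* Declare $n$ special if $d_n>r$. By Lemma A.3(a), there are at most $Cr^{-D}=O(k)$ special indices, and they contribute at most $Cr^{1-D}$.

Ordinary indices are not steered, so (5) holds with $A=2^D$. Links into them have length at most $u=r_a=k^{-\alpha+o(1)}$. Apply Lemma A.1 with $z=k^{\alpha D-2\delta}\ge1$. Since $zAu^Db=k^{1-\delta+o(1)}$, we obtain

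$$\mathbb P(\nu>k)\le e^{O(k)}k^{-(\alpha D-2\delta)k}.\tag{8}$$

Outside this event, the ordinary links of this group contribute at most $kr$.

*3) Links with both ends in $(b,\infty)$.* Declare the irregular indices special. Lemma A.3(b) with $z=\exp(cb^{1-\beta D})$ gives

$$\mathbb P(I_b>\delta k)\le e^Cz^{C-\delta k}\le e^{-k\log^2k}\tag{9}$$

for large $k$. Outside this event, the special links contribute at most $\delta kr$.

Links into an ordinary index $n$ have length at most $\rho_n=\max\{r_n,2\sqrt D\,n^{-\beta}\}$, and $\sum_n\rho_n^{D+1}<\infty$. Both $\alpha(1+\delta)$ and $\beta(1+\delta)$ exceed $\alpha$. Hence $\rho_b\le rk^{-c}$ for some $c>0$ and large $k$.

Apply Lemma A.2 to $X_{b+1},X_{b+2},\dots$ with $\rho=\rho_b$ and $t=k\log^2k$. Outside the event in (9) and a further event of probability at most $e^{-k\log^2k}$, the ordinary links contribute

$$O(1+\rho_bk\log^2k)=o(kr).$$

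Adding (7) and the three groups, every chain has length at most

$$R_k+2\delta kr+o(kr)+Cr^{1-D}\le(1+3\delta)R_k+Cr^{1-D}.$$

For large $k$, the three exceptional probabilities sum to at most $k^{-(\alpha D-3\delta)k}$. ∎

**Part (a), upper bound.** We have

$$R_k\sim\frac{\gamma k^{1-\alpha}(\log k)^\kappa}{1-\alpha}.\tag{10}$$

Fix $0<\theta<1$ and let $k=\lfloor\theta k_m\rfloor$, so that $R_k\sim\theta^{1-\alpha}m/2$. Since $kr_k^D\to\infty$, we have $r_k^{1-D}=o(kr_k)=o(R_k)$.

Choose $\delta$ so small that $(1+3\delta)\theta^{1-\alpha}<1$. For large $m$, the threshold in Proposition B.1 is below $(m-1)/2$. By (6),

$$-\log\mathbb P(T_m<\infty)\ge(\alpha D-3\delta)(\theta+o(1))\,k_m\log k_m.$$

Now let $\delta\to0$ and then $\theta\to1$.

**Part (a), lower bound.** Fix $\theta>1$ and let $k=\lceil\theta k_m\rceil$. Choose $0<\epsilon\le1/4$ with $(1-2\epsilon)\theta^{1-\alpha}>1+4\epsilon$. Choose $i_0\ge3$ such that $r_i\le\epsilon$ for $i\ge i_0$.

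Suppose that $\xi_i=1$ for all $i_0\le i\le k$ in Lemma A.4. Then, for large $m$,

$$M_k\ge\frac{1-2\epsilon}{1/2+2\epsilon}\big(R_k-O(1)\big)-2\ge m.$$

This event has probability at least

$$(\epsilon r_k/\sqrt D)^{Dk}=\exp\big(-(\alpha D\theta+o(1))k_m\log k_m\big).$$

Letting $\theta\to1$ proves the general formula.

For the radius (1), we have $\alpha=\kappa=1/D$, and (10) gives

$$k_m^{D-1}\log k_m\sim\Big(\frac{(D-1)m}{2D\gamma}\Big)^D,\qquad\log k_m\sim\frac D{D-1}\log m.$$

Substituting these into $k\log k=(k^{D-1}\log k)^{1/(D-1)}(\log k)^{(D-2)/(D-1)}$ yields (3).

**Part (b), upper bound.** Enlarge the radii to $\min\{\eta,n^{-1/D}\}$. Proposition B.1 with $\delta=1/6$ gives $\mathbb P(H_\infty>Ck^{1-1/D})\le k^{-k/2}$. Take $k=\lfloor cm^{D/(D-1)}\rfloor$ with $c$ small, and use (6).

**Part (b), lower bound.** Let $g=\lceil(m+1)^{1/(D-1)}\rceil$ and $u=1/(8g)$. We construct a self-avoiding path in the lattice $\mathbf x_0+u\mathbb Z^D$.

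Take the $g^{D-1}$ lattice lines parallel to the first axis whose other coordinates are offset from those of $\mathbf x_0$ by $0,u,\dots,(g-1)u$, in the direction of the center of the cube. Order them in snake order, starting with the line through $\mathbf x_0$, so that consecutive lines are adjacent. Follow the first line from first coordinate $1/2$ to $1/8$. Step to the next line, follow it to $7/8$, and continue in this way. The path makes at least $m+1$ alternating visits.

Let $z_0=\mathbf x_0,z_1,\dots,z_k$ be its vertices and edge midpoints, in order. Then $k\le14g^D$, and consecutive points are $u/2$ apart. Two of these points at distance $u/2$ must be a vertex and the midpoint of an incident edge of the path, so they are consecutive. All other pairs are at least $u/\sqrt2$ apart.

Suppose that $\|U_i-z_i\|\le u/100$ for $1\le i\le k$. For large $m$, these balls lie in the cube and $u<\eta$. By induction, $X_i=U_i$ and its nearest earlier position is $X_{i-1}$. Thus $X_0,\dots,X_k$ is a chain, and $M_k\ge m$. This event has probability

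$$(cu^D)^k\ge\exp\big(-Cm^{D/(D-1)}\log m\big).$$

This completes the proof. ∎

## Appendix C: Proof of Theorem 4.7

Define the compact rings

$$\mathcal K=\{\delta\le\operatorname{dist}(\cdot,\ell)\le4\delta\},\qquad\mathcal K'=\{2\delta\le\operatorname{dist}(\cdot,\ell)\le3\delta\}.$$

Since $\mathcal G$ is open and connected, it contains a compact connected set $\Gamma\supset\mathcal K\cup\{\mathbf x_0\}$. Let $\epsilon>0$ be so small that $4\epsilon<\min\{\delta,\eta\}$ and the closed $4\epsilon$-neighborhood of $\Gamma$ lies in $\mathcal G$. The limits below are taken as $\epsilon\to0$.

*1) Filling the ring.* Choose $z_0=\mathbf x_0,z_1,\dots,z_a\in\Gamma$ with $a\ge1/\epsilon$. We require that consecutive points are within $\epsilon$ of each other and that every point of $\mathcal K$ is within $\epsilon$ of some $z_i$.

With positive probability, sample $i$ lies within $\epsilon$ of $z_i$ for every $i\le a$. By induction, its nearest position is then within $3\epsilon$, the segment between them lies in $\mathcal G$, and Assumption 4.6(iii) makes the sample a position of the tree. After these iterations, all positions lie in $\mathcal G$, and every point of $\mathcal K$ is within $2\epsilon$ of a position.

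Condition on any such history, and let $Y_1,Y_2,\dots$ be the positions added later. Every later sample in $\mathcal K$ is added unchanged, by Assumption 4.6(i) and (iii). A steered position is at distance $\eta>2\epsilon$ from all earlier positions, so it is not in $\mathcal K$. The tree does not change between additions. Therefore, given the past, $Y_n$ has a constant density on $\mathcal K$, and this density lies between $1/\mu(\mathcal W_{\rm free})$ and $1/\mu(\mathcal K)$.

*2) Links into the inner ring are short.* Let $\beta=2/(2D+1)$ and

$$\rho_n=\max\big\{r_{a+n},\min\{2\epsilon,n^{-\beta}\}\big\},\qquad\rho=\max\{r_a,2\epsilon\}.$$

Then $\rho\to0$. Moreover, $\sum_n\rho_n^{D+1}\to0$ by $S_\infty<\infty$ and dominated convergence.

If $n^{-\beta}<2\epsilon$, cover $\mathcal K'$ by $O(n^{\beta D})$ balls of radius $n^{-\beta}/2$ centered in $\mathcal K'$. These balls lie in $\mathcal K$. The probability that $Y_1,\dots,Y_{n-1}$ miss one of them is at most $Cn^{\beta D}\exp(-cn^{1-\beta D})$. The sum over these $n$ is the tail of a convergent series. Hence, with conditional probability $1-o(1)$, every link into a position $Y_n\in\mathcal K'$ has length at most $\rho_n$.

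To apply Lemma A.2, replace each $Y_n\notin\mathcal K'$ by an independent uniform point of a unit cube. The resulting sequence satisfies (5) with $A=1+1/\mu(\mathcal K)$ and no special indices. Take $t=1$. With conditional probability at least $1-e^{-1}-o(1)$, every chain consisting of positions $Y_n\in\mathcal K'$ has length less than $\delta/2$.

*3) No link jumps over the inner ring.* We claim that every link into some $Y_n$ whose segment meets $\mathcal K'$ has length at most $\rho$. This is clear for links within the connection radius.

Consider a nearest-neighbor link from $\mathbf x$ to $Y_n$ of length greater than $2\epsilon$. The position $\mathbf x$ is the nearest earlier position to every point of the segment. Thus no point of the segment farther than $2\epsilon$ from $\mathbf x$ lies in $\mathcal K$. If the segment met $\mathcal K'$, it would do so within $2\epsilon$ of $\mathbf x$. A point of the segment slightly farther than $2\epsilon$ from $\mathbf x$ would then be within $\delta$ of $\mathcal K'$, and hence in $\mathcal K$. This contradiction proves the claim.

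*4) Conclusion.* Suppose that an accepting node appears. By Assumption 4.6(ii), some chain joins a position in $\ell$ and a labeled position at distance more than $5\delta$ from $\ell$. Neither position lies in $\mathcal G$, so this chain consists of positions $Y_n$.

Its polygonal line contains an arc in $\mathcal K'$ of length at least $\delta$. Discard the partial links at the two ends of this arc. By step 3, what remains is a chain in $\mathcal K'$ of length at least $\delta-2\rho$, which exceeds $\delta/2$ for small $\epsilon$.

Fix a sufficiently small $\epsilon$. By step 2, no accepting node appears with conditional probability at least $1/2$. Since the event in step 1 has positive probability, the theorem follows. ∎

## Appendix D: Proof of Theorem 5.1

A segment cannot cross $\partial\ell_3$ twice, and $q_*$ has no transition from a position in $\ell_3$. By induction, every node with state $q_*$ has first coordinate at most $0.65$. Hence such nodes only have children with state $q_*$, and a plan requires a node with state $q_{m-1}$. We stop the algorithm when the first node with that state appears.

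Let $\mathcal L$ be the list of nodes whose state is not $q_*$, in order of creation. The first nodes with states $q_1$ and $q_*$ are created together. Before that time, $\mathcal L$ is the whole tree. Afterwards, the nodes with state $q_*$ form the preferred class, since their hop distance is 1 and that of $q_0,\dots,q_{m-2}$ is at least 2. Thus $\mathcal L$ is always one of the two classes, and a draw from it uses the weights $w_{n,i}$ with $n=|\mathcal L|$.

We first bound these weights. The sum of (4) over $i\le n$ is at least $1-(1-1/n)^n\ge1/2$. Splitting the series (4) at $l=n$ bounds it by $(2+\log(n/i))/n$. Since $2+\log x\le2\sqrt x$ for $x\ge1$, we get

$$w_{n,i}\le\frac4{\sqrt{ni}},\qquad\sum_{i\le\theta n}w_{n,i}\le8\sqrt\theta\quad(0<\theta<1).\tag{11}$$

Every node of $\mathcal L$ has a self-loop labeled true and a target region. Steering from it toward an interior point of $\ell_3$ gives a valid transition. So, whichever node of $\mathcal L$ is selected, the draw extends $\mathcal L$ with probability at least $p=(1-y_{\rm rand})/10$.

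The expected number of draws from $\mathcal L$ until its next extension is therefore at most $1/p$. Consequently, given a list of size $n$, the parent in the next extension is its $i$-th newest node with probability at most $w_{n,i}/p$.

Let $q_{j(k)}$ be the state of the $k$-th node of $\mathcal L$. Let $f(k)=\mathbb E[2^{j(k)}]$, where the variable is taken to be zero if this node is never created. An extension adds at most two nodes to $\mathcal L$, and their state indices exceed that of the parent by at most one. Hence $f(1)=1$ and, for $k\ge2$,

$$f(k)\le\frac2p\sum_{\substack{n\in\{k-2,k-1\}\\ n\ge1}}\ \sum_{i=1}^nw_{n,i}\,f(n+1-i).$$

Choose $\theta$ with $8\sqrt\theta\le p/8$, and then $s>0$ with $(1-\theta/2)^s\le p/8$. We show by induction that $f(k)\le k^s$. By (11), the terms with $i\le\theta n$ contribute at most $(p/8)k^s$ to each inner sum. For $i>\theta n$ we have $n+1-i\le(1-\theta/2)k$, so these terms also contribute at most $(p/8)k^s$. Thus $f(k)\le(2/p)\cdot2\cdot(p/4)k^s=k^s$.

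After $n$ iterations, $\mathcal L$ has at most $2n+1$ nodes. By Markov's inequality, the probability that one of them has state $q_{m-1}$ is at most

$$2^{1-m}\sum_{k\le2n+1}k^s\le2^{1-m}(2n+1)^{s+1}.$$

This completes the proof. ∎
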